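# The Complexity of Monte-Carlo Planning in Random Games with Arbitrary Stakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective search pays off only in games where a small part of the tree suffices to identify the best move. In this paper we determine when this happens for random games whose score is a sum of independent log-concave move values, with sizes that may depend on the ply in any way. The class contains both P-games and Pearl's game. The failure probability of optimal k-ply lookahead is found up to a constant factor. The number of probes needed by the best adaptive planner is characterized up to a polynomial, and a new algorithm, SET, attains the upper bound. For slowly varying move sizes σ_d, every failure rate can be reached with effort independent of the length of the game if and only if Σ 1/σ_d diverges.

## 1 Introduction

Consider a player who must choose the first move in a game of branching factor $B$ and depth $D$, and who accepts a small probability $\delta$ of choosing wrongly. Alpha-beta search makes no use of this tolerance, and examines at least $B^{\lfloor D/2\rfloor}$ leaves [13]. Kocsis and Szepesvári [14] proposed UCT in the hope that selective sampling would save most of this work. They tested it on P-games, in which independent move values are added up along the line of play. They observed a cost of order $B^{D/2}$, and an apparently smaller one at higher failure rates.

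This raises the question of what property of a game decides how much selective sampling can save. In a P-game all plies carry the same stakes. In Pearl's game [19], which has independent leaves, all the stakes are on the last ply. The two models have long been known to respond differently to lookahead [18]. In this paper we allow any profile of stakes: the move values at ply $d$ have an arbitrary standard deviation $\sigma_d$.

The answer involves the *effective stakes* $s_d$, where $s_d$ is the standard deviation of the optimal future score at depth $d$. For slowly varying profiles, $s_d$ is comparable to $\sigma_{d+1}$. Let

$$R_k=\sum_{d=0}^k\frac{s_0}{s_d},\qquad \kappa_k=\sum_{d=0}^k\frac{s_k}{s_d},\qquad \kappa(\delta)=\max\{\kappa_k:\ k<D,\ R_k\le 1/\delta\}.$$

We show that a planner who sees the first $k$ plies fails, at best, with probability of order $1/R_k$. We also show that the number of move values that an adaptive planner must inspect lies between $c\,\kappa(C\delta)$ and $(\kappa(\delta/C)/\delta)^C$. All constants depend only on $B$. Thus $R_k$ sets a horizon, and the cost of search is governed by how much the stakes grow within that horizon.

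The main idea is that an opponent damps errors. An error that favours one player reaches the root only if the other player has no cheap deviation along the way. We prove a form of this statement that is uniform over all profiles, and stable enough to survive recursive pruning. The algorithm and its analysis are given in Section 2. Section 3 derives the phase transition and treats games whose move values are hidden from the planner.

## 2 The SET algorithm

### 2.1 Random games and probing

The game is played on the complete $B$-ary tree of depth $D$, with $B\ge2$. The move into a node $u$ earns $X_u$ for the player who makes it, and the score is the difference of the two players' earnings. The $X_u$ are independent. At depth $d$ they have a common law with standard deviation $\sigma_d$, which is either a point mass or has a log-concave density. Uniform and Gaussian laws are examples. We assume $\sigma_D>0$.

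In negamax form, $W=0$ at the leaves and

$$Y(u)=X_u-W(u),\qquad W(v)=\max_{u\text{ child of }v}Y(u).$$

The maximizing move is almost surely unique, and is called optimal. Following optimal moves from a node gives its *principal variation*. We let $\mu_d$ and $s_d$ be the mean and standard deviation of $W$ at depth $d$. Since $s_D=0$, we put $R_D=\infty$.

A planner knows the laws of the move values, and a *probe* reveals one $X_u$. The planner *fails* if it does not name the optimal first move. Probabilities are over both the game and the planner's random bits. We let $Q(\delta)$ be the least $q$ such that some planner making at most $q$ probes fails with probability at most $\delta$. We let $p_k$ be the least failure probability of a planner who sees exactly the first $k$ plies.

Suppose that a randomized rule has adaptively probed some moves. A *completion* keeps these values and redraws all the others. Given the rule's random bits and observations, the true game and the completion are independent and identically distributed. In particular, they are exchangeable. To evaluate a completion of a search tree, it suffices to draw one value of $W$ at each unexpanded node.

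Throughout, $c$, $C$ and their subscripted versions are positive constants that depend only on $B$. The unsubscripted ones may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.2 Value distributions and the principal variation

We use the following standard facts. Log-concavity is preserved by convolution. If $\varphi$ is a log-concave density with distribution function $\Phi$ and standard deviation $s$, then $\Phi$ is log-concave [20], and

$$\frac{\min(\Phi,1-\Phi)}{\sqrt3\,s}\le\varphi\le\frac1s \tag{1}$$

(see [4, 15]). We take $\varphi=0$ outside the open interval where $0<\Phi<1$. Concavity of $\log\varphi$ also gives

$$\varphi(x+w)\,\varphi(x_0+w_0)\le\varphi(x_0+w)\,\varphi(x+w_0)\qquad(x\ge x_0,\ w\ge w_0). \tag{2}$$

For $d<D$, let $F_d,f_d$ be the distribution function and density of $W$ at depth $d$. Let $H_d,h_d$ be those of $Y$ at depth $d+1$. Then $F_d=H_d^B$ and $f_d=BH_d^{B-1}h_d$, so both densities are log-concave by induction.

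We have $f_d\le Bh_d$ everywhere, and $f_d=B2^{1-B}h_d$ at the median of $H_d$. By (1), the two laws therefore have comparable standard deviations, and

$$s_d\asymp\sigma_{d+1}+s_{d+1},\qquad \frac{c\,H_d(1-H_d)}{s_d}\le h_d\le\frac C{s_d}. \tag{3}$$

For $d<D-1$ let $(A_dg)(x)=\mathbb E\,g(X-x)$, where $X$ is a move value of ply $d+1$. Then $h_d=A_df_{d+1}$. On $\{h_d>0\}$ define

$$(P_d\psi)(x)=\frac{A_d(\psi f_{d+1})(x)}{h_d(x)}=\mathbb E[\psi(W(u))\mid Y(u)=x].$$

Whether a node lies on the principal variation of an ancestor depends on the node's subtree only through its value. Hence the values along a principal variation form a Markov chain with kernels $P_d$.

This chain stays away from extreme quantiles, whatever the profile. To see this, put

$$\alpha_d=F_d^{-1/2},\qquad \beta_d=(1-F_d)^{-1/2},\qquad V_d=\alpha_d+4\sqrt B\,\beta_d,\qquad K=32B.$$

By (2), the law of $W(u)$ given $Y(u)=x$ decreases stochastically in $x$. This is Efron's monotonicity [9], and it is trivial when $X$ is constant. Thus $P_d\beta_{d+1}(x)\le\mathbb E[\beta_{d+1}(W(u))\mid Y(u)\le x]$. As $F_{d+1}(W(u))$ is uniform, the right side is at most $H_d(x)^{-1}\int_0^{H_d(x)}z^{-1/2}dz$. The same argument applies to $\alpha_{d+1}$ and the event $Y(u)\ge x$. Using $1-F_d\le B(1-H_d)$, we get

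$$P_d\beta_{d+1}\le2H_d^{-1/2},\qquad P_d\alpha_{d+1}\le2(1-H_d)^{-1/2}\le2\sqrt B\,\beta_d. \tag{4}$$

Since $1/H_d\le\alpha_d$ and $8\sqrt{B\alpha_d}\le\alpha_d/2+K$, it follows that

$$P_dV_{d+1}\le V_d/2+K. \tag{5}$$

At a fixed node, $\mathbb E\,V_d(W)=2+8\sqrt B\le2K$. By (5), the bound $2K$ then holds at every non-terminal node of its principal variation.

### 2.3 The proposed algorithm

SET (successive elimination applied to trees) sets $t_*=c_1\delta s_0$ and takes the least $k$ with $R_k>1/(c_1\delta)$. Here $c_1<1$ is a small constant, so $1\le k\le D$. Let $S=\max_{d<k}s_d$.

The algorithm searches a *surrogate game*. Its first $k$ plies are the true ones, and its deeper move values are drawn independently by the planner, once and for all. The surrogate has the same law as the true game, and probes below ply $k$ cost nothing.

The search procedure is shown in Figure 1. The purpose of Refine$(v,x,t,\eta)$ is to probe enough that the actual and completed values of $v$ are unlikely to fall on opposite sides of $[x-t,x+t]$. The parameter $\eta$ controls how unlikely. Children are first screened by coarser searches, but only while at least two of them are in contention. Every call uses fresh random bits and ignores what earlier calls have probed. The constants $\gamma,\eta_0,c_0$ are fixed in Section 2.4.

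```
 1: function Refine(v, x, t, η)      // d = depth of v, τ = min(1, t/s_d)
 2: if η ≥ η0 then { if t ≤ S then Refine(v, x, 2t, 1); return }
 3: if |x − μ_d| > Λ s_d, where Λ = 1 + s_d/(c0 τ η t), then return
 4: probe the B moves at v
 5: if d = k − 1 then { probe everything below v; return }
 6: alive := the children of v
 7: for m := ⌊log2(s_d/t)⌋ down to 1, while |alive| ≥ 2, do
 8:     compute Verdict(u, x, 2^m t, c0 8^(−m) η) for each u in alive
 9:     if some verdict is high then return
10:     remove from alive the children whose verdict is low
11: for each u in alive do Refine(u, X_u − x, t, η exp(γτ/2))

12: function Verdict(u, x, t, η)
13: y1 := X_u − Sample(u, X_u − x − t, t, η)
14: y2 := X_u − Sample(u, X_u − x + t, t, η)
15: if y1 > x + 2t then return high
16: if y2 < x − 2t then return low else return open

17: function Sample(u, x, t, η)
18: Refine(u, x, t, η)
19: return W(u) in a completion of the probes made in line 18
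```

**Fig. 1.** The search procedure of SET.

At the root, SET probes the $B$ moves and returns the one maximizing $X_u-\hat W(u)$. If $k=1$, then $\hat W(u)$ is the surrogate value of $u$, which is known. Otherwise, let $n=\lceil s_1^2/t_*^2\rceil$ and draw $\omega$ uniformly from $[0,1]$, separately for each $u$. Put $x_j=\mu_1+(j+\omega)t_*$ for $-n\le j<n$, and

$$\hat W(u)=\mu_1-nt_*+t_*\cdot\#\{j:\ \mathrm{Sample}(u,x_j,t_*,1)>x_j\}. \tag{6}$$

### 2.4 Theoretical analysis

We first relate the effective stakes to the profile and prove the damping estimate. From it we derive the accuracy of lookahead, then a lower bound for all planners, and finally the guarantees of SET.

The first result says that distant stakes are discounted geometrically. The contraction used in the proof is the one known from Pearl's game [19, 2].

**Theorem 1** *There is $\lambda\in(0,1)$, depending only on $B$, such that for $d<j\le D$,*

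$$s_d\le C\Big(\lambda^{j-d}s_j+\sum_{i=d+1}^j\lambda^{i-d}\sigma_i\Big).$$

*Proof.* Let $z\in(0,1)$ solve $z=(1-z)^B$. Bernoulli's inequality gives $z>1/(B+1)$, so $\xi=B(1-z)^{B-1}=Bz/(1-z)>1$. Across a ply with constant move values, the density of $W$ at its $z$-quantile is multiplied by $\xi$. By (1), $n$ such plies multiply the standard deviation by at most $C\xi^{-n}$. Fix $n$ so that this is at most $1/2$.

Replacing the move values of plies $d+1,\dots,d+n$ by their means changes $W$ at depth $d$ by at most $B^n\sum_{i=d+1}^{d+n}\sigma_i$ in $L^2$. Hence $s_d\le s_{d+n}/2+B^n\sum_{i=d+1}^{d+n}\sigma_i$ whenever $d+n\le D$. Iterate this, use (3) for the fewer than $n$ plies left over, and take $\lambda=2^{-1/n}$. ∎

We describe errors by nonnegative functions $g$ of a threshold $x$, and measure them at depth $d$ by

$$N_d(g)=\int g+s_d\sup g.$$

We have $\int A_dg=\int g$ and $\sup A_dg\le\sup g$. By (1), also $\sigma_{d+1}\sup A_dg\le\int g$. So (3) gives

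$$N_d(A_dg)\le C\,N_{d+1}(g). \tag{7}$$

For $t\ge0$ define

$$(L_{d,t}\,g)(x)=B\,H_d(x-t)^{B-1}(A_dg)(x),\qquad \tau_d=\min(1,t/s_d).$$

We shall see that $L_{d,t}$ carries errors of size $t$ up one ply. Note that $L_{d,t}\le L_{d,0}$ and $L_{d,0}(\psi f_{d+1})=f_d\,P_d\psi$. The next result is the key to the analysis: the constant in (7) does not accumulate over the plies.

**Theorem 2 (Damping)** *There are $C_0\ge1$ and $\gamma\in(0,1/4]$, depending only on $B$, such that for all $t\ge0$, $d\le j<D$ and $g\ge0$,*

$$N_d(L_{d,t}\cdots L_{j-1,t}\,g)\le C_0\exp\Big(-\gamma\sum_{i=d}^{j-1}\tau_i\Big)N_j(g).$$

*Proof.* By (7) we may assume $j-d\ge3$. Normalize so that $N_j(g)=1$.

*The first two plies.* We claim that

$$L_{j-2,0}L_{j-1,0}\,g\le C\,V_{j-2}f_{j-2}. \tag{8}$$

Let $g_1=L_{j-1,0}\,g$. By (7), $N_{j-1}(g_1)\le C$ and $g_1\le CF_{j-1}^{1/2}/s_{j-1}$. Split $g_1=g^-+g^+$, where $g^-$ is the part strictly below the median of $F_{j-1}$. By (1), $g^-\le C\alpha_{j-1}f_{j-1}$, so (4) bounds its contribution to (8).

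For $g^+$ we drop the index $j-2$. Since $1/H\le V$, it suffices to show $Ag^+\le Ch/H$ on $\{H>0\}$. Let $f^-$ be the part of $f_{j-1}$ strictly below its median. Then $Af^-\le h$ and $\int Af^-=1/2$. By Chebyshev's inequality for $h$, there is an $x_0$ with $Af^-(x_0)\ge c/s$. Also $Ag^+\le C/s$ everywhere, by (7).

For $x\le x_0$, log-concavity of $H$ gives $h(x)/H(x)\ge h(x_0)\ge c/s$, which suffices. For $x>x_0$, integrate (2), for the density of $X$, against $g^+(w)f^-(w_0)$. This gives

$$Ag^+(x)\,Af^-(x_0)\le Ag^+(x_0)\,Af^-(x).$$

If $X$ is constant, the inequality holds because its left side is zero. Hence $Ag^+(x)\le Ch(x)$, and (8) follows.

*The middle plies.* Let $m_i(x)=(H_i(x-t)/H_i(x))^{B-1}$. Log-concavity and (3) give

$$m_i\le\exp(-th_i/H_i)\le\exp\big(-ct(1-H_i)/s_i\big).$$

On $\{V_i\le8K\}$ we have $1-H_i\ge c$. So there is $\gamma\le1/4$ with $m_i\le1-2\gamma\tau_i$ on this set. Since $m_i\le1$, we have everywhere

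$$m_i\le1-2\gamma\tau_i+\gamma\tau_iV_i/(4K).$$

By (5), if $a,b\ge0$ then $L_{i,t}\big((a+bV_{i+1})f_{i+1}\big)\le(a'+b'V_i)f_i$, where

$$a'=(1-2\gamma\tau_i)a+Kb,\qquad b'=b/2+\gamma\tau_ia/(4K).$$

These coefficients satisfy

$$a'+4Kb'=(1-\gamma\tau_i)a+3Kb\le e^{-\gamma\tau_i}(a+4Kb).$$

Starting from (8) and using $V_{d+1}\ge1$, we obtain

$$L_{d+1,t}\cdots L_{j-1,t}\,g\le C\exp\Big(-\gamma\sum_{i=d+1}^{j-3}\tau_i\Big)V_{d+1}f_{d+1}.$$

*The last ply.* For every $i$ we have $\int\alpha_if_i=2$ and $\alpha_if_i\le Bh_i$, so $N_i(\alpha_if_i)\le C$. By (7), $N_d(L_{d,0}(\alpha_{d+1}f_{d+1}))\le C$. By (4), $L_{d,0}(\beta_{d+1}f_{d+1})\le2\alpha_df_d$. Thus $N_d(L_{d,0}(V_{d+1}f_{d+1}))\le C$. The three terms $\tau_i$ omitted from the exponent cost a factor of at most $e^{3\gamma}$. ∎

It is convenient to absorb $C_0$ into the norm. Define

$$\|g\|_{d,t}=\max_{0\le i\le d}\ \exp\Big(\gamma\sum_{l=i}^{d-1}\tau_l\Big)N_i(L_{i,t}\cdots L_{d-1,t}\,g).$$

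This is monotone and subadditive in $g$, and

$$N_d(g)\le\|g\|_{d,t}\le C_0N_d(g),\qquad \|L_{d,t}\,g\|_{d,t}\le e^{-\gamma\tau_d}\|g\|_{d+1,t}. \tag{9}$$

We say that a pair $(W,W')$ *straddles* $(x,t)$ if $W<x-t$ and $W'>x+t$. Suppose that both variables have law $F_d$. Their joint law may depend on $x$. We use two simple observations.

(i) The straddling probability is at most $\min(F_d,1-F_d)(x)$. This function has $N_d$-norm at most $2s_d$.

(ii) Replacing $t$ by a smaller nonnegative number raises the straddling probability by at most $2\,\mathbb P(|W-x|\le t)$. This function has $N_d$-norm at most $8t$.

We can now bound the influence of the plies beyond the horizon.

**Theorem 3** *Let $1\le k<D$, and let $\tilde W$ denote values after all moves below ply $k$ are redrawn. At a child of the root, $\mathbb E|W-\tilde W|\le Cs_0/R_k$.*

*Proof.* Let $G_{d,t}(x)$ be the probability that $(W,\tilde W)$ straddles $(x,t)$ at depth $d$. For $d<k$, straddling requires that all children have $Y<x-t$, and that one of them also has $\tilde Y>x+t$. For that child $u$, the pair $(\tilde W(u),W(u))$ straddles $(X_u-x,t)$. By independence and exchangeability,

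$$G_{d,t}\le L_{d,t}\,G_{d+1,t}.$$

Put $e_d=\|G_{d,0}\|_{d,0}$. By (9) and (i), $e_1\le\dots\le e_k$ and $e_d\le2C_0s_d$. By (ii) and Theorem 2, for $d\le j\le k$ and all $t>0$,

$$e_d\le8C_0t+C_0^2\exp\Big(-\gamma\sum_{i=d}^{j-1}\tau_i\Big)e_j. \tag{10}$$

We may assume $e_1>0$. For $m\ge0$, the indices $i\in[1,k]$ with $2^me_1\le e_i<2^{m+1}e_1$ form an interval. If it is nonempty, call it $[d,j]$ and apply (10) with $t=2^me_1/(16C_0)$. This gives $\sum_{i=d}^{j}\tau_i\le1+\gamma^{-1}\log(4C_0^2)$.

On this interval $t\le s_i$, so $\tau_i=t/s_i$ and $\sum_{i=d}^j1/s_i\le C2^{-m}/e_1$. Summing over $m$ and using $1/s_0\le C/s_1$, we get $R_k/s_0\le C/e_1$. Finally, $\mathbb E|W-\tilde W|=2\int G_{1,0}\le2e_1$. ∎

The next result limits what any planner can do. Near a tie, the decision turns on a single node at depth $k$, and that node is hard to find.

**Theorem 4 (Lower Bound)** *Let $1\le k<D$. Suppose that a planner sees the first $k$ plies, and adaptively inspects at most $q$ entire subtrees rooted at depth $k$. If $q\le c\,\kappa_k$, then it fails with probability at least $c/R_k$.*

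*Proof.* Let $\varepsilon=s_0/R_k$. Then $\kappa_k=s_k/\varepsilon$ and $\varepsilon\le\min(s_0,s_k)$. Let $v$ be the first child of the root, let $Y=Y(v)$, and let $\theta$ be the largest $Y$-value of the other children. Let $\mathcal H$ consist of the planner's random bits, the first $k$ plies, and everything outside the subtree of $v$.

For a depth-$k$ node $u$ in the subtree of $v$, let $Z_u$ be the first player's score when play passes through $u$ and is optimal afterwards. Given $\mathcal H$, the $Z_u$ are independent translates of $\pm W(u)$. Let $I_u$ be the set of values of $Z_u$ for which $u$ lies on the unique principal variation of $v$, all else being fixed. This set does not depend on the subtree of $u$. Almost surely exactly one node $u^*$ has $Z_{u^*}\in I_{u^*}$, and $Y=Z_{u^*}$.

Let $\bar Y$ be the conditional mean of $Y$ given the first $k$ plies, and let $\rho=c_2\varepsilon$. Let $\mathcal E$ be the event that the following three conditions hold:

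(a) $|Y-\bar Y|\le C_2\varepsilon$;

(b) $F_k(W(u^*))$ and $H_0(Y)$ lie in $[\zeta,1-\zeta]$;

(c) $[Y-2\rho,Y+2\rho]\subseteq I_{u^*}$.

By Theorem 3 and Jensen's inequality, (a) has probability at least $9/10$ for large $C_2$. By the bound following (5), so does (b) for a small constant $\zeta$.

For (c), consider the node of the principal variation at depth $d<k$. Given that its value is $x$, its other $B-1$ children have independent $Y$-values with law $H_d$ conditioned to be below $x$. One of them is within $2\rho$ of $x$ with probability at most $C\rho/(s_dH_d(x))\le C\rho V_d(x)/s_d$. If this happens at no depth, then (c) holds. Hence (c) fails with probability at most $C\rho\sum_{d<k}1/s_d\le Cc_2$.

Choose $c_2<1$ so small that $\mathbb P(\mathcal E)\ge1/2$, and that $F_k$ and $H_0$ vary by at most $\zeta/2$ over a distance $2\rho$. Put $J=[\theta-\rho,\theta+\rho]$. The variable $\theta$ is independent of $X_v$ and the subtree of $v$. Its density is at most $C/s_0$, and at least $c/s_0$ where $H_0\in[\zeta/2,1-\zeta/2]$. Thus

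$$\mathbb P(\mathcal E,\ Y\in J)\ge c\rho/s_0.$$

On this event $|\theta-\bar Y|\le(C_2+1)\varepsilon$. The latter event is $\mathcal H$-measurable and has probability at most $C\varepsilon/s_0$. Given $\mathcal H$ and the past, each newly inspected $u$ has $Z_u\in J$ with probability at most $2\rho/s_k$. Therefore

$$\mathbb P(\mathcal E,\ Y\in J,\ u^*\text{ inspected})\le\frac{C\varepsilon}{s_0}\cdot\frac{2q\rho}{s_k}\le\frac{Cq}{\kappa_k}\cdot\frac{\rho}{s_0}.$$

If $q/\kappa_k$ is below a small constant, it follows that

$$\mathbb P(\mathcal E,\ Y\in J,\ u^*\text{ not inspected})\ge c\rho/s_0. \tag{11}$$

Let $\mathcal E_u$ be the event that $u$ is not inspected, that $J\subseteq I_u$, and that the density of $Z_u$ given $\mathcal H$ is at least $\zeta/(4s_k)$ throughout $J$. The events $\mathcal E_u\cap\{Z_u\in J\}$ are disjoint, since each forces $u=u^*$. By (b), (c) and (1), they cover the event in (11).

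The event $\mathcal E_u$ does not depend on the subtree of $u$, and on $\mathcal E_u$ neither does the planner's answer. When moreover $Z_u\in J$, the move to $v$ is optimal exactly if $Z_u>\theta$. So one half of $J$ makes the answer wrong, and this half carries at least a fraction $\zeta/8$ of the conditional probability of $J$. Summing over $u$, the failure probability is at least $c\rho/s_0\ge c/R_k$. ∎

We now turn to the algorithm, and set $\eta_0=18C_0$. The error guarantee is stated so that it survives additional probes, which the induction requires.

**Theorem 5** *There are constants $c_0,C_1,b_1,b_2$ such that the following holds for every node $v$ of depth $d<k$ in the surrogate game, all $0<t\le2S$ and all $0<\eta\le2\eta_0$.*

*(a) There is a function $G$ with $\|G\|_{d,t}\le\eta t$ and the following property. For any $x$, and any probing rule that executes* Refine$(v,x,t,\eta)$ *among its steps, the value of $v$ and its value in a completion of that rule's probes straddle $(x,t)$ with probability at most $G(x)$.*

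*(b) The expected number $T(x)$ of paid probes made by* Refine$(v,x,t,\eta)$ *satisfies*

$$\|T\|_{d,0}\le\Psi(t,\eta):=C_1\,t\,(2S/t)^{b_1}\eta^{-b_2}.$$

*Proof.* We use downward induction on $d$. At each depth, the case $\eta\ge\eta_0$ reduces to the case $\eta<\eta_0$ as follows. If $t>S$, nothing is probed, and (i) gives $\|G\|_{d,t}\le2C_0s_d\le\eta t$. If $t\le S$, the guarantee for $(2t,1)$ and (ii) give $\|G\|_{d,t}\le C_0(2t+16t)\le\eta t$. The cost bound follows from $\Psi(2t,1)\le\Psi(t,\eta)$, which holds if $2^{b_1-1}\ge(2\eta_0)^{b_2}$.

So let $\eta<\eta_0$, and write $\tau=\tau_d$. We require $c_0\eta_0\le1$. In the rest of the proof, $C$ does not depend on $c_0,C_1,b_1,b_2$.

*The window.* If the call returns in line 3, Chebyshev's inequality bounds the straddling probability by

$$G^{\rm out}(x)=\frac{s_d^2}{(x-\mu_d)^2}\,\mathbb I(|x-\mu_d|>\Lambda s_d),\qquad N_d(G^{\rm out})\le\frac{3s_d}\Lambda\le3c_0\tau\eta t.$$

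Line 4 costs $T^{\rm own}(x)=B\,\mathbb I(|x-\mu_d|\le\Lambda s_d)$. Since $\tau\ge t/(2S)$ and $s_d\le S$,

$$N_d(T^{\rm own})=Bs_d(2\Lambda+1)\le C\tau\,\frac{t\,(2S/t)^4}{c_0\eta}. \tag{12}$$

If $d=k-1$, there is no other error or cost, and the choices of constants below cover this case. Assume now that $d<k-1$.

*The verdicts.* Write $t_m=2^mt$ and $\eta_m=c_08^{-m}\eta$. Let $G_m,T_m$ be the functions that the induction hypothesis provides at depth $d+1$ for $(t_m,\eta_m)$. Let $G_+,T_+$ be those for $(t,\eta e^{\gamma\tau/2})$.

Fix the random bits of all subcalls in advance. Every child then has a verdict at every stage $m$, whether or not it is computed. Verdicts and costs belonging to different children are independent.

A verdict is *wrong* if it is high while $Y(u)<x$, or low while $Y(u)>x$. By (a) and exchangeability,

$$\mathbb P(y_1>x+2t_m,\ Y(u)<x)+\mathbb P(y_2<x-2t_m,\ Y(u)>x)\le w_m(x),$$

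where $w_m(x)=A_dG_m(x+t_m)+A_dG_m(x-t_m)$. By (7), $N_d(w_m)\le C\eta_mt_m$. Whenever there is at least one stage we have $\tau=t/s_d$, so $\sup w_m\le C4^{-m}\tau$.

Both $y_1$ and $y_2$ have law $H_d$ exactly. The tests in lines 15 and 16 hold simultaneously with probability at most $w_m(x)$. By inclusion-exclusion,

$$\mathbb P(\text{open at stage }m)\le H_d(x+2t_m)-H_d(x-2t_m)+w_m(x)\le C2^m\tau. \tag{13}$$

After the first stage, a child is tested at stage $m$ only if one of its siblings was open at stage $m+1$. This event is independent of the child and has probability at most $C2^m\tau$. At the first stage $2^m\tau>1/2$, so the same bound holds trivially. Hence the probability that some computed verdict is wrong is at most

$$w=C\tau\sum_m2^mw_m,\qquad\text{and}\qquad N_d(w)\le C\tau t\sum_m4^m\eta_m\le Cc_0\tau\eta t.$$

*Proof of (a).* Let $x$ be inside the window, and mark values in the completion by primes. Straddling requires that all children have $Y<x-t$ and that some child $u$ has $Y'(u)>x+t$.

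Suppose that $u$ was not refined in line 11. Then either some child was declared high, which is wrong in the actual game, or $u$ was declared low, which is wrong in the completion. The call runs identically in both games, and they are exchangeable. So this case has total probability at most $2w(x)$.

For the case that $u$ was refined, condition on $X_u$ and on all other move values outside the subtree of $u$. The whole rule then acts on that subtree as a randomized probing rule. Append the call of line 11 whenever it was not made, which changes nothing on the event considered. The induction hypothesis and exchangeability bound the conditional probability by $G_+(X_u-x)$, times the indicator that all siblings have $Y<x-t$. Averaging and summing over $u$ gives $L_{d,t}G_+(x)$.

We may therefore take $G=L_{d,t}G_++2w+G^{\rm out}$. By (9),

$$\|G\|_{d,t}\le\big(e^{-\gamma\tau/2}+Cc_0\tau\big)\eta t\le\eta t$$

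for small enough $c_0$. This fixes $c_0$.

*Proof of (b).* A child is refined only if, for each sibling, either all verdicts are open or the first one that is not open is low. For one sibling, this has probability at most

$$H_d(x)+\sum_mw_m(x)+\mathbb P(\text{open at stage }1)\le H_d(x)+C\tau.$$

If there are no stages then $\tau>1/2$, and the final bound is trivial. These events are independent of each other and of the cost of refining the child. Consequently,

$$T\le T^{\rm own}+L_{d,0}T_++C\tau A_dT_++C\tau\sum_m2^m\big[A_dT_m(\cdot+t_m)+A_dT_m(\cdot-t_m)\big].$$

Using (7), (9), (12) and the induction hypothesis, we obtain

$$\frac{\|T\|_{d,0}}{\Psi(t,\eta)}\le(1+C\tau)e^{-b_2\gamma\tau/2}+C\tau c_0^{-b_2}\sum_{m\ge1}2^{m(2+3b_2-b_1)}+\frac{C\tau\,\eta_0^{\,b_2-1}}{c_0C_1},$$

provided that $b_1\ge4$ and $b_2\ge1$. Choose $b_2$ so that the first term is at most $e^{-\tau}\le1-\tau/2$. Next choose $b_1$ so that the second is at most $\tau/4$ and the condition in the first paragraph holds. Finally choose $C_1$ so that the third is at most $\tau/4$. ∎

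Combining these results gives the main theorem.

**Theorem 6** *There are constants $c,C>0$, depending only on $B$, such that for every depth $D$ and all move laws as in Section 2.1,*

$$\frac c{R_k}\le p_k\le\frac C{R_k}\qquad(0\le k<D),$$

$$c\,\kappa(C\delta)\le Q(\delta)\le\Big(\frac{\kappa(\delta/C)}{\delta}\Big)^{C}\qquad(0<\delta\le1/C).$$

*The upper bound on $Q(\delta)$ is attained by SET with a cap on its number of probes.*

*Proof.* We have $p_0=1-1/B$ and $R_0=\kappa_0=1$. For $k\ge1$, the lower bound on $p_k$ is Theorem 4 with $q=0$. A probe enters at most one subtree rooted at depth $k$. So Theorem 4 also gives $Q(\delta)\ge c\kappa_k$ whenever $c/R_k>\delta$, which is the lower bound on $Q$.

For the upper bounds, suppose that each child $u$ of the root has an estimate $\hat W(u)$, computed by the same method from its own subtree and its own random bits. If maximizing $X_u-\hat W(u)$ fails, then there are $u\ne u'$ with $|Y(u)-Y(u')|\le2|\hat W(u)-W(u)|$. The variable $Y(u')$ is independent of the other quantities here, and has density at most $C/s_0$. Hence

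$$\mathbb P(\text{failure})\le C\,\mathbb E|\hat W(u)-W(u)|/s_0. \tag{14}$$

Taking $\hat W=\tilde W$ and using Theorem 3 gives $p_k\le C/R_k$.

Now consider SET, and let $\tilde W$ be the surrogate value of $u$. By Theorem 3 and the choice of $k$, $\mathbb E|\tilde W-W|\le Ct_*$. If $k=D$, this difference is zero.

Let $k\ge2$. If every sample in (6) were replaced by $\tilde W$, the result would be within $t_*+(|\tilde W-\mu_1|-nt_*)_+$ of $\tilde W$. This has mean at most $2t_*$. By Theorem 5(a), (ii) and exchangeability, the probability that the sample and $\tilde W$ lie on different sides of $x$ has integral at most $18t_*$ over $x$. Averaging over $\omega$ gives $\mathbb E|\hat W-\tilde W|\le20t_*$. For $k=1$ we have $\hat W=\tilde W$. By (14), SET fails with probability at most $Cc_1\delta$, which is at most $\delta/2$ for small $c_1$.

Averaging over $\omega$ again, the expected number of probes is at most $B+B\,\Psi(t_*,1)/t_*$. Stop the search if it exceeds $2/\delta$ times this number, which happens with probability at most $\delta/2$. The capped algorithm makes at most $(S/(\delta s_0))^C$ probes. Finally $S/s_0\le\kappa(c_1\delta)$, because $s_d/s_0\le\kappa_d$ and $R_d\le1/(c_1\delta)$ for all $d<k$. ∎

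## 3 Applications

### 3.1 A phase transition

Fix an infinite sequence of move laws, and let $Q_D(\delta)$ be the complexity of the game that ends at depth $D$. In this subsection, constants may also depend on the sequence.

**Theorem 7 (Phase Transition)** *Suppose that $\sigma_d>0$ and $\sigma_{d+1}/\sigma_d\to1$. Then $\sup_DQ_D(\delta)<\infty$ for every $\delta>0$ if and only if*

$$\sum_d1/\sigma_d=\infty.$$

*If the series converges, then $p_k$ is bounded away from zero uniformly in $k<D$, and for every sufficiently small fixed $\delta$,*

$$Q_D(\delta)=\big(\max_{d\le D}\sigma_d\big)^{\Theta(1)}\qquad(D\to\infty).$$

*Proof.* By (3) and Theorem 1 with $j=D$, we have $s_d\asymp\sigma_{d+1}$ uniformly in $d<D$. Thus $R_k\asymp\sum_{d\le k+1}1/\sigma_d$ and $\kappa_k\asymp\sigma_{k+1}R_k$. If the series diverges, only boundedly many $k$ enter the definition of $\kappa(\delta)$, so $\kappa(\delta)$ is bounded in $D$. If it converges, $R_k$ is bounded, so for small $\delta$ we have $\kappa(\delta)\asymp\max_{d\le D}\sigma_d\to\infty$. Apply Theorem 6. ∎

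Table 1 lists some cases. The first four rows follow from the estimates in this proof. For the last row, Theorem 1 with $d=0$, together with $s_j\ge c\sigma_{j+1}$, shows that $s_0/s_j$ decays geometrically in $j$. So $R_k$ is bounded and $\kappa_{D-1}$ is exponential. The matching upper bound is exhaustive search.

| Stakes | Order of $p_k$, $2\le k<D$ | Probes |
|---|---|---|
| $\sigma_d=d^a$, $a<1$ (P-games: $a=0$) | $k^{-(1-a)}$ | $\sup_DQ_D(\delta)=\delta^{-\Theta(1)}$ |
| $\sigma_d=d$ | $1/\log k$ | $\sup_DQ_D(\delta)=e^{\Theta(1/\delta)}$ |
| $\sigma_d=d^a$, $a>1$ | $1$ | $Q_D(\delta)=D^{\Theta(1)}$ |
| $\sigma_d=\exp(d^a)$, $0<a<1$ | $1$ | $Q_D(\delta)=e^{\Theta(D^a)}$ |
| $\sigma_d=a^d$, $a>1$; Pearl's game | $1$ | $Q_D(\delta)=e^{\Theta(D)}$ |

**Table 1.** Lookahead and search. In the first two rows $\delta\to0$. In the others $\delta$ is small and fixed, and $D\to\infty$.

The third row shows the value of selectivity. Seeing every move except those of the last ply still leaves a constant failure rate, yet polynomially many adaptive probes reach any fixed failure rate. The last row shows that stakes growing by any fixed percentage per ply make search exponential for every planner.

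### 3.2 Hidden move values

In the experiments of [14], the planner does not see move values. Let an *episode* consist of choosing a leaf and learning its final score. An episode enters one subtree at each depth, so Theorem 4 and the lower bound on $Q(\delta)$ apply to episodes unchanged. In particular they apply to UCT. For Gaussian move values there is also an upper bound.

**Theorem 8** *Let the move values be Gaussian, and let $\nu^2=\sum_d\sigma_d^2$. For $\delta\le1/2$, the optimal move can be found with probability at least $1-\delta$ from $(C\nu/(\delta s_0))^C$ episodes.*

*Proof.* We may centre the move values. Let $U(v)$ be the running score at $v$, and let $M(v)$ be the average final score below $v$.

By symmetry, $M(u)-U(u)$ is uncorrelated with all child-minus-parent differences of $M$ inside the subtree of $u$, and hence independent of them. Condition on all values of $M$, and on $U$ at depths less than $d$. The scores $U(u)$ at depth $d$ are then independent Gaussians. Their variance is some constant $\phi_d^2$, and their means are $(1-a_d)U(v)+a_dM(u)$, where $v$ is the parent of $u$ and $a_d\in[0,1]$.

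Let $\chi_u$ be independent standard Gaussians drawn by the planner. Starting from zero at the root, the recursion

$$\tilde U(u)=(1-a_d)\tilde U(v)+a_dM(u)+\phi_d\chi_u$$

defines a game with the original law and the same final scores. Knowing $M$ to within $\epsilon$ along a path gives the move values of this game on that path to within $2\epsilon$.

Let $k$ and $q$ be the horizon and probe cap of SET for failure rate $\delta/4$. Give each move of the first $k$ plies an independently and uniformly shifted grid of mesh $\ell=c\delta s_0/k$. Redraw its value from its law conditioned on the grid cell containing it. The resulting game again has the original law, and its final scores have moved by at most $k\ell$. By (3), for small $c$ its optimal move differs with probability at most $\delta/4$.

Run SET on this game. A probe now only requires identifying a cell. SET probes top-down, so when it first probes the move into $u$, both the grid shift and the differences of $M$ below $u$ are independent of the run so far. The move value is within $2\epsilon$ of the grid with probability at most $4\epsilon/\ell$. The average of $n$ uniformly random episodes through $u$ misses $M(u)$ by more than $\epsilon$ with probability at most $\nu^2/(n\epsilon^2)$.

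Take $\epsilon=\delta\ell/(16q)$ and $n=\lceil4q\nu^2/(\delta\epsilon^2)\rceil$. With probability at least $1-\delta/2$, all probes are then simulated correctly, using at most $qn$ episodes. It remains to note that $k\le R_{k-1}S/s_0\le CS/(\delta s_0)$, and that $S\le C\nu$ by Theorem 1. ∎

Thus, for Gaussian values, the last three rows of Table 1 remain true when episodes are counted in place of probes.

### 3.3 Related research

Nau [18] compared independent-leaf and incremental games in his study of lookahead pathology. Devroye and Kamoun [8] analysed the growth of the value of incremental games. Recently, Angel, Ray and Spinka [3] studied tightness and convergence of the value for move values $\pm1$. Martin and Stasiński [17] asked when the first few levels of a random tree determine the outcome, and answered this for Galton-Watson trees with independent leaves. These works concern values and lookahead, and do not give the complexity of adaptive search for ply-dependent stakes.

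Comparing two copies that share their upper levels, as in Theorem 3, is the method of Aldous and Bandyopadhyay [1]. Our recursion is also closely related to the cavity equation for random matchings, for which Salez and Shah [21] proved convergence to a stationary solution. A general profile has no stationary solution, and the drift inequality (5) takes its place. The use of a drift function to build a contracting norm is familiar from Markov chain theory [11].

Several ingredients of SET have precedents. Successive elimination comes from the bandit literature [10], and pruning by shallower searches with a margin is Buro's ProbCut [5]. Delattre and Fournier [7] use the posterior of a random game to guide search. The bandit guarantees of Kaufmann and Koolen [12] are expressed as sums over the leaves of the tree. For UCT itself, the worst-case cost is super-exponential in the depth [6, 16].

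## 4 Conclusions

In this paper we studied search in random games with an arbitrary profile of stakes. The failure rate of lookahead is the reciprocal of a harmonic sum of the effective stakes, up to constants. The cost of adaptive search is, up to a polynomial and a power of $1/\delta$, the growth of the stakes within the resulting horizon. Constant, polynomial, intermediate and exponential costs all occur, and one algorithm attains them all.

Some questions remain open. The exponent in our upper bound is large, and SET needs to know the laws of the move values. We have proved no upper bound for UCT, and Theorem 8 requires Gaussian values and the final score rather than its sign. Finally, a score-optimal move wins whenever a winning move exists, so our upper bounds cover the task of finding a winning move. The lower bounds are proved only for finding the score-optimal one.
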